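\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\E{{\bf E}}
\def\de{{\rm d}}
\def\I{{\bf 1}}
\def\Lap{\mathcal{L}}
\def\eps{\varepsilon}
\def\vt{\vartheta}

\numberwithin{equation}{section}
\title{Nonparametric estimation for the discretely observed generalized telegraph process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle moves on the line with velocities $+v$ and $-v$ in turn, and the durations of its forward and backward runs have unknown laws $F$ and $G$. Its position is recorded at the times $i\Delta$, $i=0,\ldots,n$, where $\Delta$ stays fixed as $n\to\infty$. We show that, apart from an arithmetic resonance, these data identify $F$ and $G$ however large $\Delta$ is. If runs longer than $2\Delta$ occur in both directions, the distribution functions can be estimated at rate $\sqrt n$ over compact classes of densities, also under heavy tails and also at durations shorter than $\Delta$. Finally, we find the minimax rate for $\beta$-H\"older densities, $\beta>1$, which are supported on $[0,L]$ and bounded away from zero there. It is $n^{-\beta/(2\beta+2r+1)}$ when $2rL<\Delta<2(r+1)L$. Thus the rate of continuous observation is retained for every step below twice the longest run, and each multiple of $2L$ adds exactly one degree of ill-posedness.

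\medskip
\noindent {\bf key words:} telegraph process, L\'evy walk, low frequency observations, identifiability, minimax rates.
\end{abstract}

\section{Introduction}
The generalized telegraph process is
\begin{equation}\label{1.1}
X(t)=\int_0^t V(u)\,\de u,\qquad t\ge0,
\end{equation}
where $V$ is a stationary alternating renewal process with values $\pm v$. The forward runs $s_1,s_2,\ldots$ and the backward runs $t_1,t_2,\ldots$ are independent, and their laws $F$ and $G$ on $(0,\infty)$ have finite means. When $F=G$ is exponential this is the motion of Goldstein (1951) and Kac (1974). Other run laws were studied by Di Crescenzo (2001) and Zacks (2004), among many others, and heavy tails give the L\'evy walk (see Zaburdaev {\it et al.}, 2015). In applications to moving animals and cells, the shape of the run law is often the very thing in question. The data are positions on a time grid, and any number of turns can be hidden between two of them.

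Most of the statistical literature concerns Markovian switching. De Gregorio and Iacus (2006) estimated the switching rate on a fixed horizon. Iacus and Yoshida (2006) used the fact that an increment reveals exactly whether its interval contains a switch, and obtained an efficient estimator as $\Delta\to0$ and $n\Delta\to\infty$. For finitely many velocities, Ceccarelli {\it et al.} (2024, 2026) give likelihood approximations for infrequent switching and study structural identifiability. Cheng (2026) proves local asymptotic normality for hidden switching diffusions, again with $\Delta\to0$. For renewal models, Gallotti {\it et al.} (2018) compute the distortion of the apparent moves caused by sampling, and Zhao {\it et al.} (2024) fit parametric models numerically. The closest nonparametric works deal with sums of jumps. Buchmann and Gr\"ubel (2003) recover the jump law of a compound Poisson process at a fixed step. Duval (2012) treats renewal reward processes with $\Delta\to0$, the waiting time law being a nuisance parameter. We know of no earlier identification theorem or nonparametric rate for \eqref{1.1} at a fixed step. The difficulty is that $F$ and $G$ govern both the terms which add up to an increment and the number of these terms.

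The aim of this paper is to determine what $X(0),X(\Delta),\ldots,X(n\Delta)$ reveal about $F$ and $G$ when $\Delta$ is fixed and no parametric form is assumed. The speed $v$ is known.

The paper is organized as follows. Section \ref{sec2} computes some transforms of the sampled process. Section \ref{sec3} proves that $F$ and $G$ are identified at every step (Theorem \ref{th:id}). Light tails are handled through a pole of these transforms, and heavy tails through long strings of the switch-free intervals counted by Iacus and Yoshida. Section \ref{sec4} constructs a $\sqrt n$-consistent estimator (Theorem \ref{th:root}). Section \ref{sec5} gives matching upper and lower bounds for bounded runs, with thresholds at $\Delta=2L,4L,\ldots$ (Theorem \ref{th:rate}).

\section{Transforms of the sampled process}\label{sec2}
Until Section \ref{sec5} the unit of time is such that $\Delta=1$. The time spent moving forward is $S(t)=(t+X(t)/v)/2$, so the data are equivalent to
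$$Y_i=S(i)-S(i-1)\in[0,1].$$
Almost surely, the window $[0,N]$ contains a switch if and only if $0<S(N)<N$. A {\it window statistic} of length $N$ is a bounded Borel function $\Psi$ of $(Y_1,\ldots,Y_N)$, with values in a separable Hilbert space, which we always set to zero on windows without a switch.

Let $\kappa_0=1/\E(s_1+t_1)$. It is useful to treat this intensity as a free parameter. For $\kappa>0$ and $\vt=(\kappa,F,G)$ put
$$Q_\vt\Psi=\frac{\kappa}{\kappa_0}\,\E\Psi .$$
Write $\bar F=1-F$ and $\bar G=1-G$. By stationarity, $Q_\vt$ gives to a path on $[0,\tau]$ made of pieces of durations $u_0,\ldots,u_k$, $k\ge1$, the weight
\begin{equation}\label{law}
\kappa\,\bar F_0(u_0)\de u_0\,F_1(\de u_1)\cdots F_{k-1}(\de u_{k-1})\,\bar F_k(u_k),\qquad u_0+\cdots+u_k=\tau,
\end{equation}
where $F_0,F_1,\ldots$ are alternately $F$ and $G$, starting with either.

All functions are extended by zero to the negative half-line. We write $\partial$ for the derivative in the sense of distributions, $\Lap$ for the Laplace transform, and $p_a$ for the function or measure $p$ multiplied by $e^{-ax}$. Put $\phi=\Lap(\de F)$, $\psi=\Lap(\de G)$, $\bar\phi=\Lap\bar F$, $\bar\psi=\Lap\bar G$, $\omega_l=2\pi{\rm i}l$, and
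$$
A(a)=\frac1{1-\phi(a)},\qquad B(b)=\frac1{1-\psi(b)},\qquad D(a,b)=\frac{A(a)+B(b)-1}{\kappa}.
$$
Series over the number of runs in a bounded window are dominated by means of
\begin{equation}\label{geo}
F^{*k}([0,R])\le e^R\phi(1)^k,\qquad G^{*k}([0,R])\le e^R\psi(1)^k .
\end{equation}

For $j,N\ge1$ let $E_{j,N}$ be the event that, among $2j+N$ increments, the first $j$ and the last $j$ are zero, while $Y_{j+1}>0$ and $Y_{j+N}>0$. Define
\begin{equation}\label{stats}
\begin{aligned}
M_N(a)&=Q_\vt\, e^{-aS(N)},\\
q_j&=Q_\vt\,\I_{\{Y_1=\cdots=Y_j=0<Y_{j+1}\}}=\kappa\int_j^{j+1}\bar G(x)\,\de x,\\
W_{j,N}(a)&=Q_\vt\, e^{-aS(2j+N)}\I_{E_{j,N}} .
\end{aligned}
\end{equation}
The {\it mirror image} of a statistic is obtained by replacing each $Y_i$ by $1-Y_i$. This exchanges $F$ and $G$. Let $h_j(x)=\bar G(j+x)\I_{[0,1]}(x)$.

We use the following form of Poisson's formula. Let $\mathcal W$ be the space of functions with $\|p\|_{\mathcal W}=\sum_{j\ge0}\|p\|_{L^2[j,j+1]}<\infty$. If $p,\tilde p\in\mathcal W$ and $\mu$ is a finite signed measure on $[0,\infty)$, Parseval's identity for the periodized functions gives
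\begin{equation}\label{poisson}
\sum_{N\ge1}(p*\tilde p*\mu)(N)=\sum_{l\in\mathbb Z}(\Lap p\,\Lap\tilde p\,\Lap\mu)(\omega_l),
\qquad \sum_{l\in\mathbb Z}|\Lap p(\omega_l)|^2\le\|p\|^2_{\mathcal W}.
\end{equation}

\begin{theorem}\label{th:tr}
(i) Suppose that $\phi(-\gamma)<\infty$ for some $\gamma>0$. If $-\gamma<a<0<b$ and $\phi(a)\psi(b)<1$, then
\begin{equation}\label{Z}
Z(a,b):=\sum_{N\ge1}e^{-bN}M_N(a-b)=\sum_{l\in\mathbb Z}H(a+\omega_l,b+\omega_l).
\end{equation}
Here, with $\phi,\bar\phi$ evaluated at $a$ and $\psi,\bar\psi$ at $b$,
\begin{equation}\label{H}
\begin{aligned}
H(a,b)&=\kappa\,\frac{2\bar\phi\bar\psi+\bar\phi^2\psi+\bar\psi^2\phi}{1-\phi\psi}\\
&=-\frac{(1/a-1/b)^2}{D(a,b)}+\kappa\left(\frac{1-\phi}{a^2}+\frac{1-\psi}{b^2}\right).
\end{aligned}
\end{equation}
(ii) For all $F,G$ and $a>0$,
\begin{equation}\label{W}
W_j(a):=\sum_{N\ge1}W_{j,N}(a)=q_j^2\,\frac{A(a)-1}{\kappa}+\sum_{l\ne0}q_{j,l}^2R_l(a),
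\end{equation}
where
$$q_{j,l}=\kappa\Lap h_j(\omega_l),\qquad R_l(a)=\frac1\kappa\,\frac{\phi(a+\omega_l)}{1-\phi(a+\omega_l)\psi(\omega_l)}.$$
The sequence $R_l(a)$ is bounded, and $|q_{j,l}|\le(q_{j-1}-q_{j+1})/|l|$ for $j\ge2$, $l\neq0$.
\end{theorem}
\begin{proof}
Sort the paths in \eqref{law} by their first and last directions. Then $e^{-bN}M_N(a-b)$ is the value at $N$ of
\begin{equation}\label{Mconv}
\kappa\left(2\bar F_a*\bar G_b+\bar F_a*\bar F_a*G_b+\bar G_b*\bar G_b*F_a\right)*\sum_{k\ge0}(F_a*G_b)^{*k},
\end{equation}
where $F_a,G_b$ are the weighted measures. Now \eqref{poisson} gives \eqref{Z}. The second form of $H$ follows from $\bar\phi=(1-\phi)/a$, $\bar\psi=(1-\psi)/b$ and $1-\phi\psi=\kappa D(1-\phi)(1-\psi)$.

On $E_{j,N}$ the first and last pieces are backward and have durations between $j$ and $j+1$. Hence
\begin{equation}\label{Wconv}
W_{j,N}(a)=\kappa\sum_{k\ge1}\left(h_j*h_j*F_a^{*k}*G^{*(k-1)}\right)(N),
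\end{equation}
and \eqref{poisson} gives \eqref{W}. We have $|R_l(a)|\le(A(a)-1)/\kappa$. The bound on $q_{j,l}$ follows by integration by parts, since $\kappa h_j$ is monotone on $[0,1]$ with values between $q_{j+1}$ and $q_{j-1}$.
\end{proof}

\begin{remark}
Double transforms such as \eqref{H} are classical in continuous time (see e.g. Godr\`eche and Luck, 2001; Starreveld {\it et al.}, 2018). Sampling adds the aliased terms $l\ne0$, and the problem is to separate them from the term $l=0$.
\end{remark}

\section{Identification of $F$ and $G$}\label{sec3}
We call $(F,G)$ {\it resonant} if there is an integer $l\ge1$ such that $s_1+t_1\in(\Delta/l)\mathbb Z$ almost surely. Some condition of this kind is needed: if all runs last exactly $\Delta/(2l)$, then $X(i\Delta)=0$ for every $i$, whatever $l$ is.

\begin{theorem}\label{th:id}
For every $\Delta>0$, two non-resonant pairs $(F,G)$ which give the same law to $\{X(i\Delta),i\ge0\}$ are equal. More precisely, among non-resonant pairs, $\vt$ is determined by the quantities \eqref{stats} and their mirror images. If $F$ is known to have an exponential moment, the $M_N$ suffice.
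\end{theorem}
\begin{proof}
Let $\vt$ and $\tilde\vt$ give the same values to these quantities. The $q_j$ and their mirror images show which of the two run laws have an exponential moment. By symmetry there are two cases.

{\it Case 1: $\phi(-\gamma)$ and $\tilde\phi(-\gamma)$ are finite for some $\gamma>0$.} Consider the curve
$$\Gamma=\{(a,b):-\gamma<a<0<b,\ \phi(a)\psi(b)=1\}.$$
It is the graph of a continuous strictly decreasing function of $a$. On $\Gamma$ the function $D$ vanishes, and both its partial derivatives are negative. Let $(a,b)$ tend to a point of $\Gamma$ with $\phi(a)\psi(b)<1$. For $l\ne0$ the ratio
$$\frac{1-\phi(a)\psi(b)}{|1-\phi(a+\omega_l)\psi(b+\omega_l)|}$$
is at most one. It tends to zero by non-resonance, because on $\Gamma$ the measure $F_a*G_b$ is a probability equivalent to $F*G$. The numerator in the first form of $H(a+\omega_l,b+\omega_l)$ is $O(l^{-2})$. Dominated convergence in \eqref{Z} gives
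$$D(a,b)Z(a,b)\to-(1/a-1/b)^2\ne0 .$$
Therefore $Z$, which is finite above $\Gamma$ and blows up there, determines $\Gamma$. By approaching $\Gamma$ parallel to each axis, it also determines $\partial_aA/\kappa$ and $\partial_bB/\kappa$ along $\Gamma$. So there are constants $c_1,c_2$ such that
$$A/\kappa-\tilde A/\tilde\kappa=c_1,\qquad B/\kappa-\tilde B/\tilde\kappa=c_2$$
on two intervals, and on $(0,\infty)$ by meromorphic continuation. Put $c=1/\kappa-1/\tilde\kappa$. Since $D=\tilde D=0$ on $\Gamma$, we have $c_1+c_2=c$. Since $A,B,\tilde A,\tilde B$ tend to one at $+\infty$, we have $c_1=c_2=c$. Hence all three constants vanish and $\vt=\tilde\vt$.

{\it Case 2: none of the laws has an exponential moment.} The positive nonincreasing sequence $q_j$ does not decay exponentially, so
\begin{equation}\label{flat}
q_{j+1}/q_{j-1}\to1\quad\text{along a subsequence.}
\end{equation}
Along this subsequence \eqref{W} gives $W_j(a)/q_j^2\to(A(a)-1)/\kappa$. The mirror images determine $(B-1)/\kappa$ in the same way.

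We may assume that $\lambda=\tilde\kappa/\kappa\le1$. Then $\tilde\phi=\lambda\phi/(1-(1-\lambda)\phi)$. This means that $\tilde F$ is the law of a sum of a geometric number, with mean $1/\lambda$, of independent variables with law $F$. The same holds for $\tilde G$ and $G$. Now
$$M_1(0)=\kappa\left\{\E\min(s_1,1)+\E\min(t_1,1)\right\}.$$
The function $\min(x,1)$ is subadditive, and strictly so on two or more positive terms whose sum exceeds one. Thus $\lambda<1$ would give $\tilde M_1(0)<M_1(0)$. Hence $\lambda=1$ and $\vt=\tilde\vt$.
\end{proof}

\subsection{The linearized problem}
Rates of convergence require an infinitesimal version of Theorem \ref{th:id}. From now on $F$ and $G$ have densities $f$ and $g$, so they are non-resonant.

A {\it direction} is a triple $\dot\vt=(\dot\kappa,\dot F,\dot G)$ with $\dot\kappa\in\mathbb R$ and $\dot F,\dot G\in L^2_{\rm loc}[0,\infty)$. A dot denotes the derivative computed by the product rule, in which $\bar F$ has derivative $-\dot F$ and the measure $F_a$ has derivative $(\partial+a)(\dot F)_a$. In particular $\dot\phi(a)=a\Lap\dot F(a)$. The same rules apply to $G$.

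Every term of \eqref{Mconv} and \eqref{Wconv} has the form $\kappa\,p*\tilde p*\mu$. Here $p,\tilde p$ are weighted tails or pieces of tails, so they have bounded variation. In the derivative of such a term we move $\partial+a$ onto $p$. The result is again a sum of convolutions of two locally square integrable functions with a measure, and is a continuous function.

We shall consider sequences $\vt',\vt''$ and $\eps>0$, whose index is suppressed. The symbol $\delta$ denotes the value at $\vt'$ minus the value at $\vt''$. Convergence of parameters means convergence of $\kappa$, and of the densities in $L^1$.

\begin{lemma}\label{lem:sec}
Suppose that $\vt',\vt''\to\vt$, that $\delta\kappa/\eps\to\dot\kappa$, and that $(\delta F,\delta G)/\eps\to(\dot F,\dot G)$ weakly in $L^2[0,R]$. Let $P$ be the value at a given point of a term of the above form, or of one of the series \eqref{Mconv}, \eqref{Wconv}. If $P$ involves $F$ and $G$ only on $[0,R]$, then $\delta P/\eps\to\dot P$.
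\end{lemma}
\begin{proof}
Change one factor at a time, and move $\partial+a$ as above. Apart from the term with $\delta\kappa$, we obtain scalar products of $\delta F/\eps$ or $\delta G/\eps$ with functions which converge in $L^2$. Indeed the tails converge uniformly, and their derivatives converge in total variation. The series are dominated by \eqref{geo}.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $\dot\vt$ be a direction with the following properties.
\begin{itemize}
\item[(a)] $\|\dot F\|_{L^2[j,j+1]}\le C\bar F(j)$ and $\|\dot G\|_{L^2[j,j+1]}\le C\bar G(j)$ for all $j\ge0$.
\item[(b)] The derivatives of \eqref{stats} and of their mirror images vanish. If $F$ has an exponential moment, only $\dot M_N=0$ is required.
\item[(c)] There is $x_0>0$ such that $\bar F*\bar F(x_0)>0$, $\bar G*\bar G(x_0)>0$, and each of $(\kappa\int_0^x\bar F)^{\textstyle\cdot}$ and $(\kappa\int_0^x\bar G)^{\textstyle\cdot}$ takes a single value for $x=x_0,x_0+1,\ldots$
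\end{itemize}
Then $\dot\vt=0$.
\end{lemma}
\begin{proof}
We first show that there are constants $c_1,c_2$ such that
\begin{equation}\label{gauge}
(A/\kappa)^{\textstyle\cdot}=c_1,\qquad(B/\kappa)^{\textstyle\cdot}=c_2
\end{equation}
on two intervals, and that $c_1=c_2=0$ implies $\dot\kappa=0$.

Suppose that $F$ has an exponential moment; the case of $G$ is symmetric. By (a), $(\dot F)_a$ and $(\dot G)_b$ belong to $\mathcal W$ for $a>-\gamma$, $b\ge0$. So \eqref{poisson} applies to the derivative of \eqref{Mconv}, and above $\Gamma$ we get
$$\sum_l\dot H(a+\omega_l,b+\omega_l)=0 .$$
Each term of $\dot H$ is a product of two transforms of functions in $\mathcal W$, a bounded factor, and $(1-\phi\psi)^{-1}$ or $(1-\phi\psi)^{-2}$. Since the laws have densities, the Riemann--Lebesgue lemma shows that $|\phi(a+\omega_l)\psi(b+\omega_l)|$ stays away from one, uniformly in $l\ne0$, near each point of $\Gamma$. Hence the sum over $l\ne0$ stays bounded as $(a,b)$ approaches such a point, and so does $\dot H(a,b)$. By \eqref{H}, $\dot D=O(D^2)$. Thus $\dot D$ and its two partial derivatives vanish on $\Gamma$. This gives \eqref{gauge} with $c_1+c_2=(1/\kappa)^{\textstyle\cdot}$.

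Suppose now that neither law has an exponential moment. We differentiate \eqref{W}, as (a) and \eqref{poisson} allow, and use $\dot q_j=0$:
$$0=q_j^2\left(\frac{A-1}\kappa\right)^{\textstyle\cdot}+\sum_{l\ne0}\left(2q_{j,l}\dot q_{j,l}R_l+q_{j,l}^2\dot R_l\right).$$
By (a), $\sum_l|\dot q_{j,l}|^2\le Cq_{j-1}^2$ and $\sum_{l\ne0}|\dot R_l/l|^2<\infty$. Along \eqref{flat} we have $\sup_{l\ne0}|lq_{j,l}|=o(q_j)$, so the sum is $o(q_j^2)$. Together with the mirror image, this gives \eqref{gauge} with $c_1=c_2=(1/\kappa)^{\textstyle\cdot}$.

In both cases \eqref{gauge} reads $(\kappa(1-\phi))^{\textstyle\cdot}=-c_1\kappa^2(1-\phi)^2$, and this extends analytically to $a>0$. Divide by $a^2$ and invert the transform:
$$\Big(\kappa\int_0^x\bar F\Big)^{\textstyle\cdot}=-c_1\kappa^2\,\bar F*\bar F(x).$$
Since $F$ has a finite mean, $\bar F*\bar F$ tends to zero at infinity, so (c) forces $c_1=0$. Likewise $c_2=0$. Hence $\dot\kappa=0$, and the last display and its mirror image give $\dot F=\dot G=0$.
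\end{proof}

\section{A $\sqrt n$-consistent estimator}\label{sec4}
Let $\mathcal K$ be a given set of pairs of densities which is compact for the norm of $L^1((1+x)\de x)$. For example, a bound on the total variation of the densities and on one moment of order greater than one defines such a set. Fix a compact interval $I\subset(0,\infty)$ whose interior contains all the corresponding values of $\kappa_0$, and let $\Theta=I\times\mathcal K$. For a window statistic of length $N$ put
$$\hat Q_n\Psi=\frac1n\sum_{i=0}^{n-N}\Psi(Y_{i+1},\ldots,Y_{i+N}).$$

When the runs have infinite variance, these averages need not converge at rate $\sqrt n$. The next lemma shows that the slow fluctuation is a common factor, which the free parameter $\kappa$ absorbs. Let $T_0<T_1<\cdots$ be the nonnegative times at which a forward run starts. Put $\nu_n=\min\{i:T_i\ge n\}$ and $\vt_n^\circ=(\nu_n/n,F,G)$.

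\begin{lemma}\label{lem:emp}
There are constants $C_N\ge1$, depending only on $N$ and $\mathcal K$, such that
$$\E\|\hat Q_n\Psi-Q_{\vt_n^\circ}\Psi\|^2\le C_N\|\Psi\|_\infty^2/n .$$
\end{lemma}
\begin{proof}
Take $\|\Psi\|_\infty=1$, and let $V$ be defined on the whole line. Let $\mathcal F_i$ be its history up to $T_i$, and let $\xi_i$ be the sum of $\Psi$ over the windows which end in $(T_{i-1},T_i]$. A window which ends during a given run and contains a switch must end within time $N$ of the start of that run. Hence $\|\xi_i\|\le2N+2$, and $n\hat Q_n\Psi$ differs from $\sum_{i=1}^{\nu_n}\xi_i$ by $O(N)$.

Let $p$ be the density of $s_1+t_1$ modulo one. On the circle $\|p^{*l}-1\|_1$ decreases to zero, and by Dini's theorem it does so uniformly on $\mathcal K$. This sequence is submultiplicative, so it is at most $C\varrho^l$ with $\varrho<1$.

Given $\mathcal F_i$, the phase $T_{i+\lfloor l/2\rfloor}$ modulo one is therefore exponentially close to uniform in total variation. By \eqref{geo}, $T_{i+l-1}-T_{i+\lfloor l/2\rfloor}\ge N$ except with exponentially small probability, and in that case $\xi_{i+l}$ is a function of this phase and of the later runs. Let $\bar\xi$ be the mean of $\xi_1$ for a two-sided sequence of independent runs with an independent uniform phase. After increasing $\varrho<1$, we obtain
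$$\|\E(\xi_{i+l}\,|\,\mathcal F_i)-\bar\xi\|\le C_N\varrho^l .$$

We now use the martingale decomposition of Gordin (1969). The variables $\chi_i=\sum_{l\ge1}\E(\xi_{i+l}-\bar\xi\,|\,\mathcal F_i)$ are bounded, and $\xi_i-\bar\xi+\chi_i-\chi_{i-1}$ are bounded martingale differences. Since $\nu_n$ is a stopping time and $\E\nu_n\le Cn$ on $\mathcal K$,
$$\E\|n\hat Q_n\Psi-\nu_n\bar\xi\|^2\le C_Nn .$$
Finally $\E\hat Q_n\Psi\to\E\Psi$ and $\E\nu_n/n\to\kappa_0$, whence $\bar\xi=\E\Psi/\kappa_0$.
\end{proof}

We need two more families of statistics. With $\Lambda(t)=(1-|t-1|)_+$, let
\begin{equation}\label{stats2}
\begin{aligned}
K_j(a)&=Q_\vt\,e^{-aY_{j+1}}\I_{\{Y_1=\cdots=Y_j=0<Y_{j+1}<1=Y_{j+2}\}},\\
U_N(x)&=Q_\vt\,\Lambda(N-S(N+2))\,\I_{\{S(N+2)\le x\}}\I_{E_{1,N}},
\end{aligned}
\end{equation}
where $U_N$ is regarded as an element of $L^2([0,\infty),e^{-x}\de x)$. Enumerate as $\Psi_1,\Psi_2,\ldots$ the statistics in \eqref{stats} and \eqref{stats2}, for rational $a$, and their mirror images. Let $N_\ell$ be the length of $\Psi_\ell$, and choose $w_\ell>0$ with $\sum_\ell w_\ell C_{N_\ell}\|\Psi_\ell\|_\infty^2<\infty$. We consider the minimum distance estimator
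\begin{equation}\label{est}
(\hat\kappa_n,\hat F_n,\hat G_n)=\arg\min_{\vt\in\Theta}\sum_\ell w_\ell\|\hat Q_n\Psi_\ell-Q_\vt\Psi_\ell\|^2 .
\end{equation}
The criterion is continuous on the compact set $\Theta$, so a measurable minimizer exists. Minimum distance estimators were used for L\'evy processes at a fixed step by Neumann and Rei\ss\ (2009).

\begin{theorem}\label{th:root}
Suppose that $\bar F(2\Delta)>0$ and $\bar G(2\Delta)>0$ throughout $\mathcal K$. Then, for every $R<\infty$,
$$\|\hat F_n-F\|_{L^2[0,R]}+\|\hat G_n-G\|_{L^2[0,R]}=O_P(n^{-1/2}),$$
uniformly on $\mathcal K$.
\end{theorem}
\begin{proof}
We may take $R\ge2$ to be an integer. Put
$$\|\delta\vt\|_R=|\delta\kappa|+\|\delta F\|_{L^2[0,R]}+\|\delta G\|_{L^2[0,R]},\qquad d^2=\sum_\ell w_\ell\|\delta Q\Psi_\ell\|^2 .$$
It suffices to prove that
\begin{equation}\label{lip}
\|\delta\vt\|_R\le C\,d\qquad\text{for all }\vt',\vt''\in\Theta .
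\end{equation}
Indeed the runs are uniformly integrable over $\mathcal K$, so $P(\vt_n^\circ\in\Theta)\to1$ uniformly. On this event, the distance $d$ between the estimator and $\vt_n^\circ$ is at most twice the square root of the criterion at $\vt_n^\circ$. This is $O_P(n^{-1/2})$ by Lemma \ref{lem:emp}.

We prove \eqref{lip} by compactness and uniqueness, a standard scheme in inverse problems (see e.g. Stefanov and Uhlmann, 2009). Since convolution with an integrable function is compact on $L^2[0,R]$, we have the following fact.
\begin{itemize}
\item[(C)] If $\eta\to0$ weakly in $L^2[0,R]$, and the measures $\mu$ converge in total variation to an absolutely continuous limit, then $\eta*\mu\to0$ strongly in $L^2[0,R]$.
\end{itemize}

{\it Step 1: the tail of a direction.} Let $\tilde h(x)=\bar F(1+x)\I_{[0,1]}(x)$. By \eqref{law},
$$K_j(a)=\kappa\sum_{k\ge0}(h_j*\tilde h_a*F_a^{*k}*G^{*k})(1)=\int_0^1e^{-a(1-t)}(\mathcal Th_j)(t)\,\de t,$$
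where
$$(\mathcal Th)(t)=\kappa\sum_{k\ge0}(h*G^{*k})(t)\,(\tilde h*F^{*k})(1-t).$$
Lemma \ref{lem:sec} applies to this series as well, and the series involves $F,G$ only on $[0,j+1]$.

The operator $\mathcal T$ does not depend on $j$ and is invertible on $L^2[0,1]$. To see this, note that its term $k=0$ is multiplication by $\kappa\bar F(2-t)\ge\kappa\bar F(2)>0$. For the equivalent norm $\|e^{-bt}h\|_2$, the other terms have total operator norm at most $\kappa(B(b)-1)$, which tends to zero as $b\to\infty$.

If $\dot K_j(a)=0$ for all rational $a$, then $\mathcal T\dot h_j=-\dot{\mathcal T}h_j$. The function $h_j$ is bounded by $\bar G(j)$, and $\partial h_j$ has total variation at most $2\bar G(j)$. Therefore
\begin{equation}\label{tail}
\|\dot G\|_{L^2[j,j+1]}\le C\,\bar G(j)\left(|\dot\kappa|+\|\dot F\|_{L^2[0,2]}+\|\dot G\|_{L^2[0,2]}\right),\qquad j\ge1,
\end{equation}
with $C$ independent of $j$. The mirror image gives the same bound for $\dot F$.

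{\it Step 2: weak limits do not vanish.} Suppose that $\vt',\vt''\to\vt$, that $\eps=\|\delta\vt\|_R>0$ and that $d=o(\eps)$. We claim that $\delta\vt/\eps$ cannot tend weakly to zero on $[0,R]$. Assume that it does. As in \eqref{Wconv},
$$U(x):=\sum_NU_N(x)=\sum_{k\ge1}\int_0^xz_k\,\de F^{*k},$$
$$z_k(s)=\kappa\sum_{N\ge1}\Lambda(N-s)\,(h_1*h_1*G^{*(k-1)})(N-s).$$
Only $N\le R+2$ contribute on $[0,R]$, so $\delta U=o(\eps)$ in $L^2[0,R]$. The functions $z_k$ are uniformly bounded and uniformly Lipschitz, and they involve $G$ only on $[0,2]$. Since $h_1*h_1\ge\bar G(2)^2\Lambda$, we have $z_1\ge\kappa\bar G(2)^2/2$.

By Lemma \ref{lem:sec} and its proof, $\delta z_k/\eps$ is bounded by $Ck$ and tends to zero pointwise. For $k\ge2$, the distribution function $\delta(F^{*k})$ is the convolution of $\delta F$ with a sum of $k$ densities which converge in $L^1$. So it is $o(\eps)$ in $L^2[0,R]$ by (C). For Lipschitz $z$, the map
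$$P\mapsto\int_0^{\,\cdot}z\,\de P=zP-\int_0^{\,\cdot}P\,\de z\qquad(P(0)=0)$$
is bounded in $L^2[0,R]$. Summing over $k$ with \eqref{geo}, we obtain $\int_0^{\,\cdot}z_1\,\de(\delta F)=o(\eps)$. The same map with $z=1/z_1$ gives $\delta F=o(\eps)$. Likewise $\delta G=o(\eps)$, and $\delta\kappa=o(\eps)$ by assumption. This contradicts the definition of $\eps$.

{\it Step 3: conclusion.} If \eqref{lip} fails, there are sequences with $\eps=\|\delta\vt\|_R>0$ and $d=o(\eps)$. By compactness and Theorem \ref{th:id}, we may assume that $\vt'$ and $\vt''$ have the same limit $\vt$.

For each integer $R'>R$ the ratio $\|\delta\vt\|_{R'}/\eps$ is bounded. Otherwise, along a subsequence, $\delta\vt/\|\delta\vt\|_{R'}$ would have a weak limit on $[0,R']$ with $\dot\kappa=0$ and $\dot F=\dot G=0$ on $[0,R]$. This limit satisfies $\dot K_j=0$ for $j<R'$, and the mirror equations. So it vanishes on $[0,R']$ by \eqref{tail}, which contradicts Step 2 with $R'$ in place of $R$.

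A diagonal subsequence of $\delta\vt/\eps$ therefore converges weakly on every bounded interval to a direction $\dot\vt$, and $\dot\vt\ne0$ by Step 2. By Lemma \ref{lem:sec} and continuity in $a$, condition (b) of Lemma \ref{lem:lin} holds. Condition (a) follows from \eqref{tail}. Condition (c) holds with $x_0=1$, because the derivatives of the $q_j$ and of their mirror images vanish. Hence $\dot\vt=0$, a contradiction.
\end{proof}

\begin{remark}
For laws with unbounded support, the positivity assumption holds at every $\Delta$. Exponential, gamma, lognormal and Pareto runs with finite mean are all allowed, and the conclusion includes the durations shorter than $\Delta$. The next section shows that the assumption cannot simply be dropped.
\end{remark}

\section{Optimal rates for bounded runs}\label{sec5}
Fix $L>0$, $\beta>1$ and $0<c_0<1/L<C_0$. Let $\mathcal H$ be the class of densities which vanish outside $[0,L]$, are at least $c_0$ on $[0,L]$, and have $\beta$-H\"older norm at most $C_0$ on $[0,L]$. If $\Delta>L$, then every sampling interval contains a switch.

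\begin{theorem}\label{th:rate}
Let $r\ge0$ be an integer and let $2rL<\Delta<2(r+1)L$. Then
$$\inf_{\hat f,\hat g}\ \sup_{f,g\in\mathcal H}\E\left(\|\hat f-f\|_2^2+\|\hat g-g\|_2^2\right)\asymp n^{-2\beta/(2\beta+2r+1)},$$
where the infimum is over all estimators based on $X(0),X(\Delta),\ldots,X(n\Delta)$. Moreover
$$\inf_{\hat F}\ \sup_{f,g\in\mathcal H}\E\|\hat F-F\|_{L^2[0,L]}^2\ge c\,n^{-(2\beta+2)/(2\beta+2r+1)},$$
which is of larger order than $1/n$ when $r\ge1$.
\end{theorem}

The thresholds have a simple origin. A backward run which contains no sampling time can slide without changing the data. When $\Delta>2rL$, every short forward run belongs to a chain of $r+1$ forward runs separated by such sliding runs. It is therefore seen only through a sum with $r$ other runs, and each convolution with a density in $\mathcal H$ smooths by one derivative. The upper bound shows that there is no further loss.

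In the proof we take $L=1$ and let $\Delta$ be general. The earlier results carry over by a change of the time unit.

\subsection{The upper bound}
We first construct weights which nearly select the hidden direction at a sampling time. Let $\mathcal E$ be the real linear span of the variables $e^{-aS(N\Delta)}$, with $a$ rational and $N\ge1$. These variables are not modified on windows without a switch. For $\Phi\in\mathcal E$, let $\Phi_\pm(x)$ be the mean of $\Phi$ when the particle starts with velocity $\pm v$ and first switches at time $x$. For $0\le u\le1$ put
$$\rho_+(u)=\int_0^{1-u}f(u+x)\Phi_+(x)\,\de x,\qquad\rho_-(u)=\int_0^{1-u}g(u+x)\Phi_-(x)\,\de x .$$
These functions are Lipschitz on $[0,1]$ and vanish at $1$. We extend them by zero.

\begin{lemma}\label{lem:dense}
Fix $f,g\in\mathcal H$. Every pair of continuous functions on $[0,1]$ which vanish at both endpoints is a uniform limit of pairs $(\rho_+,\rho_-)$ with $\Phi\in\mathcal E$ and $\rho_+(0)=\rho_-(0)=0$.
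\end{lemma}
\begin{proof}
A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. So it is enough to show that the pairs $(\rho_+,\rho_-)$ are dense among the continuous pairs which vanish at $1$. Let the finite signed measures $\mu_\pm$ on $[0,1)$ annihilate all of them. For $x\ge0$ put
$$k^+(x)=\int f(u+x)\mu_+(\de u),\qquad k^-(x)=\int g(u+x)\mu_-(\de u).$$
These functions are bounded and supported in $[0,1]$, and $\int(k^+\Phi_++k^-\Phi_-)=0$. By continuity, this holds for $\Phi=\exp\{-aS(N\Delta)-b(N\Delta-S(N\Delta))\}$ with any real $a,b$. When $N\Delta>1$, it says that
$$\left\{k^+_a*(\bar G_b+G_b*\bar F_a)+k^-_b*(\bar F_a+F_a*\bar G_b)\right\}*\sum_{j\ge0}(F_a*G_b)^{*j}$$
vanishes at $N\Delta$. Sum this function over all multiples of $\Delta$ by \eqref{poisson}, and let $(a,b)$ approach $\Gamma$. The finitely many values with $N\Delta\le1$ stay bounded. The aliased terms stay bounded as in Lemma \ref{lem:lin}. Hence the numerator of the term $l=0$ vanishes on $\Gamma$:
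$$\Lap k^+(a)\,(\bar\psi+\psi\bar\phi)+\Lap k^-(b)\,(\bar\phi+\phi\bar\psi)=0 .$$
Since $\phi\psi=1$, this means that $\Lap k^+(a)=-\Lap k^-(b)/\psi(b)$. The right-hand side is bounded, because $|k^-|\le Cg$. As the runs are bounded, $\Gamma$ extends over all $a<0$.

Thus $\Lap k^+$ is an entire function of exponential type which is bounded on the closed right half-plane and on the negative real axis. By the Phragm\'en--Lindel\"of principle in the two left quadrants, it is bounded. So it is constant, and hence zero. Therefore $k^+=0$, and then $k^-=0$.

Put $P(u)=\mu_+([0,u])$. Integration by parts gives, for almost every $x\in(0,1)$,
$$0=k^+(x)=f(1)P(1-x)-\int_0^{1-x}\frac{\de f}{\de x}(u+x)P(u)\,\de u .$$
Gronwall's inequality gives $P=0$. Hence $\mu_+=0$, and similarly $\mu_-=0$.
\end{proof}

Let $\tau$ be a positive multiple of $\Delta$ and let $\Phi,\tilde\Phi\in\mathcal E$. Write $\Phi^{\leftarrow}$ for $\Phi$ evaluated on $t\mapsto V(-t)$, and $\tilde\Phi^{\to}$ for $\tilde\Phi$ evaluated on $t\mapsto V(\tau+t)$. Let $p_{\Phi,\tilde\Phi,\tau}$ be the density on $(0,\tau)$ of the signed measure $Q_\vt\,\Phi^\leftarrow\tilde\Phi^\to\I_{\{S(\tau)\in\de s\}}$. When $\tilde\Phi=\Phi$, the weights replace the two tails in \eqref{law} by $\rho_\pm$. With $t=\tau-s$ we get
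\begin{equation}\label{p}
\begin{aligned}
p_{\Phi,\Phi,\tau}(s)={}&\sum_{k\ge1}\left\{\alpha_k^-(s)f^{*k}(s)+\alpha_k^+(s)g^{*k}(t)\right\}\\
&+2\kappa\sum_{k\ge0}(\rho_+*f^{*k})(s)\,(\rho_-*g^{*k})(t),
\end{aligned}
\end{equation}
where
$$\alpha_k^-(s)=\kappa(\rho_-*\rho_-*g^{*(k-1)})(t),\qquad\alpha_k^+(s)=\kappa(\rho_+*\rho_+*f^{*(k-1)})(s).$$

We shall recover $f$ on a closed interval $J\subset[0,1]$ from the term $f^{*k}$ on the {\it band} $k-1+J$. Fix a finite list of triples $(\tau,k,J)$, whose intervals $J$ cover $[0,1]$, as follows.
\begin{itemize}
\item[(i)] If $r=0$, take $k=1$ and pairs $(\tau,J)$ with $\tau-J\subset(0,2)$. This is possible because $\Delta<2$.
\item[(ii)] If $r\ge1$ and $\Delta\ge2r+1$, take $(\Delta,r+1,[0,1])$.
\item[(iii)] If $r\ge1$ and $\Delta<2r+1$, choose $x_1\in(\Delta-2r,1)$ and take the two triples $(\Delta,r+1,[0,x_1])$ and $(\Delta,r,[x_1,1])$.
\end{itemize}
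On every band $0<t<k+1$. On the first band of (iii) we also have $0<s<r+1$, and on the second $t>r$.

Cut $[0,\tau]$ at the integers, at the endpoints of the bands, and at the images of these points under $s\mapsto\tau-s$. Divide each piece into $m$ equal cells. Let $\Pi$ be the orthogonal projection onto the functions which are polynomials of degree at most $r$ on each cell. Then $\Pi p_{\Phi,\tilde\Phi,\tau}=Q_\vt\Psi$ for the window statistic
$$\Psi=\Phi^\leftarrow\tilde\Phi^\to\,\I_{\{0<S(\tau)<\tau\}}\sum_ee(S(\tau))\,e,$$
where $e$ runs over an orthonormal basis of the range of $\Pi$. Its norm is $O(\sqrt m)$.

Enumerate these statistics, for $\tau$ in our list and $\Phi,\tilde\Phi$ among the generators of $\mathcal E$, together with those which define $M_N(a)$ for rational $a$. Choose $w_\ell>0$, independent of $m$, such that $\sum_\ell w_\ell C_{N_\ell}\|\Psi_\ell\|^2_\infty\le m$. The estimator is \eqref{est} with this family and with $\mathcal K=\mathcal H^2$. Let $d_m$ be the corresponding distance.

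\begin{lemma}\label{lem:stab}
There is a constant $C$ such that, for all $m\ge1$ and $\vt',\vt''\in I\times\mathcal H^2$,
$$\eps:=|\delta\kappa|+\|\delta f\|_2+\|\delta g\|_2\le C\left(m^rd_m+m^{-\beta}\right).$$
\end{lemma}
\begin{proof}
Otherwise there are sequences with $m^rd_m+m^{-\beta}=o(\eps)$. Then $m\to\infty$ and $d_m\to0$. By Theorem \ref{th:id} we may assume that $\vt',\vt''$ have a common limit $\vt$. Since $\beta>1$, the densities converge in $C^1[0,1]$.

Any weak limit point of $(\delta\kappa,\delta f,\delta g)/\eps$ defines, after integration, a direction with $\dot F,\dot G$ supported in $[0,1]$. It satisfies $\dot M_N=0$ by Lemma \ref{lem:sec}. Lemma \ref{lem:lin} applies with $x_0=L$, and so
\begin{equation}\label{weak}
\delta\kappa/\eps\to0,\qquad\delta f/\eps\to0\ \text{ and }\ \delta g/\eps\to0\quad\text{weakly in }L^2 .
\end{equation}
We show that the convergence is strong, which contradicts the definition of $\eps$. Note that interpolation between $L^2$ and the H\"older space gives
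\begin{equation}\label{interp}
\|\delta f\|_{H^1[0,1]}+\|\delta g\|_{H^1[0,1]}\le C\eps^{1-1/\beta}=o(m\eps).
\end{equation}

{\it Step 1: convolutions.} If $z$ is Lipschitz on $[0,1]$ and zero elsewhere, then $\partial z$ is a bounded function plus atoms $z(0)$ at $0$ and $-z(1)$ at $1$. A convolution of $i$ such functions is therefore supported in $[0,i]$, and has $i$ bounded derivatives between consecutive integers.

Write $\|\cdot\|_{(j)}$ for the sum of the $H^j$ norms over the pieces into which $[0,\tau]$ was cut. For $k\ge1$, $\delta(f^{*k})$ is the convolution of $\delta f$ with a sum of $k$ convolutions of $k-1$ densities. Putting one derivative on each factor gives
\begin{equation}\label{reg}
\|\delta(f^{*k})\|_{(k-1)}\le C\eps,\qquad\|\delta(f^{*k})\|_{(k)}=o(m\eps),
\end{equation}
where the second bound uses \eqref{interp}. By (C) and \eqref{weak}, the derivatives of order less than $k-1$ are $o(\eps)$ in $L^2$. In the derivative of order $k-1$ only the atoms of $(\partial f)^{*(k-1)}$ matter, again by (C). On $(k-1,k)$ only the last atom contributes, so
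\begin{equation}\label{top}
\partial^{k-1}\delta(f^{*k})(k-1+x)=k(-f(1))^{k-1}\delta f(x)+o(\eps)\quad\text{in }L^2(0,1).
\end{equation}
The same statements hold for $g$.

{\it Step 2: the leading terms of \eqref{p}.} Fix $\Phi\in\mathcal E$ such that $\rho_\pm(0)=0$ at the limit $\vt$, and write $p=p_{\Phi,\Phi,\tau}$. We claim that
\begin{equation}\label{lead}
\Big\|\,\delta p-\sum_{k=\max(r,1)}^{r+1}\left\{\alpha_k^-\,\delta(f^{*k})+\alpha_k^+\,\delta(g^{*k})(\tau-\cdot)\right\}\Big\|_{(r)}=o(\eps),
\end{equation}
where the $\alpha_k^\pm$ are evaluated at $\vt'$. By Step 1 these coefficients have $r+1$ uniformly bounded derivatives on each piece.

The functions $\Phi_\pm(x)$ are series of multilinear forms in $f,g$ with bounded kernels, dominated by \eqref{geo}. So they converge uniformly, and $\rho_\pm$ converge in the Lipschitz norm on $[0,1]$. Changing one factor at a time and using \eqref{weak}, we see that $\delta\Phi_\pm/\eps$ and then $\delta\rho_\pm/\eps$ are bounded and tend to zero pointwise. Hence $\|\delta\rho_\pm\|_2=o(\eps)$.

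Each term of \eqref{p} is a constant multiple of $\kappa P(s)\tilde P(t)$, where $P$ and $\tilde P$ are convolutions of $i$ and $\tilde\imath$ functions, with $|i-\tilde\imath|\le1$. The term vanishes unless $i+\tilde\imath>\tau>2r$. So we may assume that $i,\tilde\imath\ge r$, and both convolutions have $r$ bounded derivatives on each piece. Changing $\kappa$ then contributes $o(\eps)$. There are three possibilities for $\delta P$, and likewise for $\delta\tilde P$.
\begin{itemize}
\item If $i\ge r+2$, place up to $r$ derivatives on distinct unchanged factors. One unchanged factor remains undifferentiated, so $\|\delta P\|_{(r)}=o(\eps)$ by (C).
\item If $i=r+1$ and $P$ contains a factor $\rho_\pm$, the conclusion is the same. When the changed factor is $\rho_\pm$, use $\|\delta\rho_\pm\|_2=o(\eps)$. Otherwise use (C), noting that the limit of $\partial\rho_\pm$ has no atoms.
\item In the remaining cases $P$ is $f^{*k}$ or $g^{*k}$ with $k\in\{r,r+1\}$. These are the terms kept in \eqref{lead}.
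\end{itemize}
The bounds are summable over $k$ by \eqref{geo}. This proves \eqref{lead}.

{\it Step 3: isolating $f$.} Let $z(u)=u(1-u)$ on $[0,1]$, and let $\zeta>0$ be small. By Lemma \ref{lem:dense}, choose $\Phi_1$ and $\Phi_2$ as in Step 2 whose pairs $(\rho_+,\rho_-)$ are uniformly within $\zeta$ of $(0,z)$ and $(z,0)$ respectively. Let $p_1,p_2$ and $\alpha^\pm_{k,1},\alpha^\pm_{k,2}$ be the corresponding functions. By bilinearity in $(\Phi,\tilde\Phi)$, and by \eqref{reg} and \eqref{lead},
\begin{equation}\label{data}
\|\Pi\delta p_i\|_2=o(m^{-r}\eps),\qquad\|\delta p_i\|_{(r)}=o(m\eps),\qquad i=1,2 .
\end{equation}
We use the standard inverse and approximation inequalities for piecewise polynomials (see Brenner and Scott, 2008, Chapter 4). With derivatives taken on each cell, and $0\le j\le j'\le r+1$,
\begin{equation}\label{fem}
\|\partial^j\Pi u\|_2\le Cm^j\|\Pi u\|_2,\qquad\|\partial^j(u-\Pi u)\|_2\le Cm^{j-j'}\|u\|_{(j')} .
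\end{equation}

Consider first a band with $k=r+1$, and restrict all norms to it. Put $u=\delta p_1-\lambda\,\delta p_2$, where $\lambda=0$ in cases (i) and (ii), and $\lambda=\alpha^+_{r,1}/\alpha^+_{r,2}$ in case (iii). The function $z*z*f^{*(r-1)}$ is positive on $(0,r+1)$. So for small $\zeta$ the denominator is bounded away from zero, $|\lambda|\le C\zeta$, and $\lambda$ has $r+1$ bounded derivatives on each piece.

The terms $k=r$ of \eqref{lead} do not appear in $u$. In case (i) there are none. In case (ii) they vanish because $\tau\ge2r+1$. In case (iii), $f^{*r}$ vanishes on the band, and the choice of $\lambda$ cancels $\delta(g^{*r})$. Thus $u=u_1+u_2$, where $\|u_2\|_{(r)}=o(\eps)$ and
$$u_1=\alpha^-\,\delta(f^{*(r+1)})+\alpha^+\,\delta(g^{*(r+1)})(\tau-\cdot),\qquad\alpha^\pm=\alpha^\pm_{r+1,1}-\lambda\alpha^\pm_{r+1,2}.$$
The function $z*z*g^{*r}$ is positive on $(0,r+2)$. Hence eventually $\alpha^-\ge c>0$ and $|\alpha^+|\le C\zeta$, with $c$ and $C$ independent of $\zeta$. By \eqref{reg}, $\|u_1\|_{(r+1)}=o(m\eps)$.

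On each cell $\lambda$ is within $O(1/m)$ of a constant. Therefore \eqref{data} and \eqref{fem} give
$$\|\Pi u\|_2\le\|\Pi\delta p_1\|_2+C\|\Pi\delta p_2\|_2+O(m^{-1})\|\delta p_2-\Pi\delta p_2\|_2=o(m^{-r}\eps),$$
and then
$$\|\partial^ru\|_2\le C\left(m^r\|\Pi u\|_2+m^{-1}\|u_1\|_{(r+1)}+\|u_2\|_{(r)}\right)=o(\eps).$$
So $\|\partial^ru_1\|_2=o(\eps)$. In Leibniz' formula for $\partial^ru_1$, the terms which differentiate $\alpha^\pm$ are $o(\eps)$ by Step 1. From \eqref{reg}, \eqref{top} and $f(1)\ge c_0$ we conclude that
\begin{equation}\label{small}
\limsup\|\delta f\|_{L^2(J)}/\eps\le C\zeta,
\end{equation}
with $C$ independent of $\zeta$.

Consider next the band with $k=r$ in case (iii). By \eqref{data} and \eqref{fem}, $\|\partial^{r-1}\delta p_1\|_2=o(\eps)$. On this band $g^{*r}(t)=0$ and $\alpha^-_{r,1}\ge c>0$. The terms $k=r+1$ of \eqref{lead} are $o(\eps)$ in $\|\cdot\|_{(r-1)}$ by Step 1. So \eqref{top} gives $\|\delta f\|_{L^2(J)}=o(\eps)$.

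The intervals $J$ cover $[0,1]$ and $\zeta$ in \eqref{small} is arbitrary, hence $\|\delta f\|_2=o(\eps)$. The reflected bands, with $\Phi_1$ and $\Phi_2$ exchanged, give $\|\delta g\|_2=o(\eps)$. This is the required contradiction.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:rate}]
The runs are bounded, so $P(\vt_n^\circ\notin\Theta)$ is exponentially small by Hoeffding's inequality. The loss is bounded on $\mathcal H^2$. On the event $\vt_n^\circ\in\Theta$, the squared distance $d_m^2$ between the estimator and $\vt_n^\circ$ is at most four times the criterion at $\vt_n^\circ$. This criterion has mean at most $m/n$ by Lemma \ref{lem:emp}. By Lemma \ref{lem:stab} the risk is at most
$$C\left(m^{2r+1}/n+m^{-2\beta}\right).$$
Take $m=\lceil n^{1/(2\beta+2r+1)}\rceil$.
\end{proof}

\subsection{The lower bound}
We use the van Trees inequality (see Gill and Levit, 1995). Suppose that a smooth one-parameter model has Fisher information at most $\mathcal I$. Suppose also that a prior on a compact interval has a $C^1$ density which vanishes at the endpoints, with information $\mathcal I_0$. Then every estimator has Bayes quadratic risk at least $1/(\mathcal I+\mathcal I_0)$.

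\begin{proof}[Proof of the lower bounds in Theorem \ref{th:rate}]
Keep the same $m$. Fix $y>0$ with $10y<\Delta-2r$ and $12y<1$, and a nonzero function $h\in C_c^\infty(0,1)$. For $j=1,\ldots,m$ put
$$e_j(x)=h^{(r+1)}\big(m(x-5y)/y-j+1\big).$$
These functions have integral zero and disjoint supports in $[5y,6y]$. Let $g=1$ and $f=1+\sum_j\theta_je_j$ on $[0,1]$, where $|\theta_j|\le cm^{-\beta}$. For small $c$ we have $f\in\mathcal H$ and $f\ge1/2$. The $r$-fold primitive $P_j$ of $e_j$ has compact support, and $\|P_j\|_2^2\le Cm^{-2r-1}$.

Let $s_1,t_1,s_2,t_2,\ldots$ be the runs which follow $T_0$. Freeze the velocity after $n'=\lceil4n\Delta\rceil$ of these pairs. This changes the observations with exponentially small probability. We may take the loss to be bounded, so it suffices to treat the modified experiment.

The complete data are the path up to $T_0$ and these $2n'$ runs. Their likelihood is smooth in $\theta$ and has a fixed support. The score for $\theta_j$ is
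$$\xi_0+\sum_{i=1}^{n'}\xi_i,\qquad\xi_i=e_j(s_i)/f(s_i),$$
where $\xi_0$ comes from the stationary start and is bounded. The score of the observations is the conditional expectation of this sum. We prove that its second moment satisfies
\begin{equation}\label{info}
\mathcal I\le C(1+nm^{-2r-1})\le Cm^{2\beta},
\end{equation}
uniformly in $j$ and $\theta$. For $r=0$ this already holds for the complete data, so let $r\ge1$. The terms with $i\le r$ or $i>n'-r$ make a bounded contribution, and we consider the other values of $i$.

{\it Step 1: sliding runs.} Let $I_l$ be the closed time interval occupied by the backward run $t_l$. Choose a function $\chi_l\in[0,1]$ of $I_l$ which equals one when ${\rm dist}(I_l,\Delta\mathbb Z)\ge2y$ and zero when this distance is at most $y$. By mollifying an indicator, we can make it smooth under translations of $I_l$, with uniformly bounded derivatives.

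We claim that if $s_i\in[5y,6y]$, then
$$\pi_p:=\chi_p\chi_{p+1}\cdots\chi_{p+r-1}=1\quad\text{for some }p\in\{i-r,\ldots,i\}.$$
Suppose not. The choices $p=i-r$ and $p=i$ show that there are a largest $l\in[i-r,i-1]$ and a smallest $l'\in[i,i+r-1]$ with $\chi_l<1$ and $\chi_{l'}<1$. The choice $p=l+1$ shows that $l'-l\le r$. There is a grid point within $2y$ of $I_l$, and one within $2y$ of $I_{l'}$. They are distinct, since $s_i>4y$ separates the two intervals. From the start of $I_l$ to the end of $I_{l'}$ there are at most $2r$ runs besides $s_i$. Hence $\Delta\le4y+2r+6y<\Delta$, which is absurd.

It follows that the weights
$$w_{i,p}=\pi_p\prod_{p'=i-r}^{p-1}(1-\pi_{p'}),\qquad p=i-r,\ldots,i,$$
satisfy $\xi_i=\sum_p\xi_iw_{i,p}$.

{\it Step 2: integration along the slides.} Define a $\sigma$-field $\mathcal G_p$ as follows. If one of $I_p,\ldots,I_{p+r-1}$ meets the grid, reveal the complete data; in this case $w_{i,p}=0$. Otherwise reveal all the complete data except $s_p,\ldots,s_{p+r}$, together with the sum $\Sigma=s_p+\cdots+s_{p+r}$ and the sampling interval which contains each of $I_p,\ldots,I_{p+r-1}$. This determines the backward time elapsed before every grid point. So the observations are $\mathcal G_p$-measurable.

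Use the $r$ variables $\mathbf s=(s_l)_{p\le l\le p+r,\,l\ne i}$ as coordinates, with $s_i=\Sigma-\sum_{l\ne i}s_l$. Let $O\subset\mathbb R^r$ be the open set on which the backward runs lie in the revealed sampling intervals. Then
\begin{equation}\label{cond}
\xi_{i,p}:=\E(\xi_iw_{i,p}\,|\,\mathcal G_p)=\frac{\int_Oe_j(s_i)\,w_{i,p}\prod_{l\ne i}f(s_l)\,\de\mathbf s}{\int_Of(s_i)\prod_{l\ne i}f(s_l)\,\de\mathbf s}.
\end{equation}

If the numerator is not zero, there is a point $\mathbf s\in O\cap[0,1]^r$ at which $s_i\in[5y,6y]$ and the $r$ backward runs are farther than $y$ from the grid. Move each coordinate towards the middle of $[0,1]$ by any amount up to $y/(2r)$. The point stays in $O$, and $s_i$ stays in $[0,1]$. So the denominator is at least $2^{-r-1}(y/(2r))^r$.

The function $w_{i,p}\I_O$ is smooth on $\mathbb R^r$ with bounded derivatives, because $w_{i,p}$ vanishes near the boundary of $O$. In the numerator, integrate by parts once in each coordinate. This replaces $e_j$ by $P_j$, and differentiates each factor $f(s_l)$ at most once. Let $\mu$ be Lebesgue measure on $[0,1]$ plus unit masses at $0$ and $1$. Both $f(x)\de x$ and $|\partial f|$ are at most $C\mu$. Hence \eqref{cond} gives
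$$|\xi_{i,p}|\le C\,(|P_j|*\mu^{*r})(\Sigma).$$
Since $\Sigma$ has a bounded density, $\E\xi_{i,p}^2\le C\|P_j\|_2^2\le Cm^{-2r-1}$.

{\it Step 3: summation.} Put $\tilde\xi_i=\sum_p\xi_{i,p}$. It has the same conditional expectation as $\xi_i$ given the observations. By \eqref{cond}, it depends only on the path up to the end of $s_{i+r}$. The path before $s_{i-r}$ is measurable for each of the fields $\mathcal G_p$ involved, and is independent of the centred variable $\xi_i$. So $\tilde\xi_i$ has conditional mean zero given that path. Therefore $\tilde\xi_i$ and $\tilde\xi_{i'}$ are orthogonal when $|i-i'|>2r$, and
$$\E\Big(\sum_i\tilde\xi_i\Big)^2\le Cnm^{-2r-1}.$$
This proves \eqref{info}.

Give the $\theta_j$ independent priors with densities proportional to $\cos^2(\pi\theta_jm^\beta/(2c))$ on $[-cm^{-\beta},cm^{-\beta}]$. Their information is $O(m^{2\beta})$. Apply the van Trees inequality conditionally on the other coordinates. Every estimator of $\theta_j$ then has Bayes risk at least $c'm^{-2\beta}$.

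The $e_j$ are orthogonal, with squared norms of order $m^{-1}$. Summing over $j$ shows that the Bayes risk for $f$ is at least of order $m^{-2\beta}$. Their primitives are also orthogonal, with squared norms of order $m^{-3}$. So the Bayes risk for $F$ is at least of order $m^{-2\beta-2}$.
\end{proof}

\section{Conclusion}
Positions recorded at any fixed step identify both run laws of a non-resonant generalized telegraph process. Over compact classes of densities for which long runs occur, the distribution functions can be estimated at rate $\sqrt n$, including for L\'evy walks with finite mean and infinite variance of the runs. For H\"older densities which are positive on a bounded support $[0,L]$, the step $2L$ plays the role of a Nyquist limit. Below it the minimax rate is that of directly observed runs, and above it the degree of ill-posedness is $\lfloor\Delta/(2L)\rfloor$.

The rates at the boundary steps $\Delta=2L,4L,\ldots$ are not determined here. We have also not addressed efficient constants, adaptation to unknown $L$ and $\beta$, or the numerical computation of the estimators.

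\end{document}
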